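# Minimax Cluster Tree Estimation under Tubular Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on an unknown $d$-dimensional manifold of reach $\tau$ in $\mathbb R^D$ is observed through perpendicular noise of amplitude $\theta$ and unknown law. We show that clusters separated by a valley of width $\sigma$ and relative depth $\epsilon$ can be recovered if and only if $\theta\lesssim\min(\sigma,\tau\sqrt\epsilon)$. At that noise level, the minimax sample size grows like $\epsilon^{-\max(2,\,1+d/4)}$, up to a logarithm and independently of $D$. The previous bound was $\epsilon^{-(d+2)}$, under much smaller noise. We also find the joint dependence on $\sigma$, $\tau$ and $\theta$, except when $d\ge7$ and the noise is very small.

**Keywords:** Cluster tree, Manifold learning, Minimax estimation.

## 1 Introduction

The clusters of a density $f$ are the connected components of the sets $\{f\ge\lambda\}$. As $\lambda$ varies they form the cluster tree. We study the recovery of this tree from independent observations
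$$Y_i=\xi_i+Z_i,\qquad i=1,\dots,n.$$
Here $\xi_i$ has density $f$ on an unknown $d$-dimensional manifold $M\subset\mathbb R^D$ of reach at least $\tau$. The noise $Z_i$ is perpendicular to $M$ and has length at most $\theta$. Section 2 gives the full conditions. The density is arbitrary: it need not be smooth, bounded, or bounded away from zero.

For $A\subset M$, let $A_\sigma$ be the set of points of $M$ within distance $\sigma$ of $A$. Connected sets $A,A'\subset M$ are *$(\sigma,\epsilon)$-separated at level $\lambda$* if there is a set $S\subset M$, met by every path in $M$ from $A$ to $A'$, such that
$$f\ge\lambda\ \text{ on }A_\sigma\cup A'_\sigma,\qquad f\le(1-\epsilon)\lambda\ \text{ on }S_\sigma .$$

An estimator returns a *hierarchy*, a family of subsets of $\{1,\dots,n\}$ any two of which are nested or disjoint. It is *correct* if, for every pair separated at some level $\lambda'\ge\lambda$, the sets $\{i:\xi_i\in A\}$ and $\{i:\xi_i\in A'\}$ lie in disjoint members. The minimax risk is
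$$R_n=\inf_{\text{estimators}}\ \sup_{M,\,f,\,\text{noise}}\ \mathbb P(\text{the hierarchy is not correct}).$$

Put $\theta_*=\min(\sigma,\tau\sqrt\epsilon)$ and $\beta=\sigma/(\tau\sqrt\epsilon)$, and define
$$N_1=\frac1{\sigma^d\epsilon^2},\qquad N_2=\frac{(\theta/\tau)^2\,\beta^{d/2}}{\sigma^d\epsilon^2},\qquad N_3=\frac{\beta^{\,d(d+4)/(2d+4)}}{\sigma^d}.$$
No constant below depends on $D$. The lower bound is proved in Section 3.

**Theorem 1.** *Assume the conditions of Section 2, $\lambda\sigma^d\le c$ and $n\ge C$. Then $R_n\ge1/3$ in each of the following cases:*

*(a) $n\lambda\le cN_1$;*

*(b) $C\epsilon\tau\le\theta\le\theta_*$ and $n\lambda\le cN_2$;*

*(c) $\theta\ge C\theta_*$, however large $n$ is.*

The upper bound is proved in Section 4.

**Theorem 2.** *Assume the conditions of Section 2, $\theta\le c\theta_*$ and $0<\delta\le1/2$. Then $R_n\le\delta$ whenever*
$$n\lambda\ \ge\ C\,(N_1+N_2+N_3)\log(n/\delta).$$

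Let $n_*$ be the sample size beyond which the risk stays below $1/4$.

**Corollary 3.** *Let $\theta\le c\theta_*$ and $\lambda\sigma^d\le c$. Suppose that $d\le6$, or $\beta\le1$, or $\theta\ge(\sigma\tau)^{1/2}\epsilon^{3/4}$. Then, up to one logarithmic factor,*
$$n_*\ \asymp\ \frac1{\lambda\sigma^d\epsilon^2}\left[1+\frac{\theta^2}{\tau^2}\Big(\frac{\sigma}{\tau\sqrt\epsilon}\Big)^{d/2}\right].$$

**Proof.** If $\beta$ is bounded, then $N_2+N_3\lesssim N_1$, so let $\beta$ be large. The third condition reads $\theta\ge\epsilon\tau\beta^{1/2}$. It gives $N_3\le N_2$ and allows us to use Theorem 1(b). If $d\le6$, then $N_3\le\sigma^{-d}\beta^4\le N_1$, and either Theorem 1(b) applies or $N_2\lesssim N_3$. ∎

Thus, for $d\le6$ and noiseless data, not knowing the manifold costs nothing. For $d\le4$ the noise is also free up to the threshold. For $d\ge5$ it is not: when $\theta\asymp\theta_*$ and $\epsilon\to0$, the sample size grows like $\epsilon^{-1-d/4}$. For $d\ge7$ and very small noise, we do not prove that $N_3$ is necessary.

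*Related Work.* Hartigan (1981) defined consistency for cluster trees. Chaudhuri and Dasgupta (2010) introduced $(\sigma,\epsilon)$-separation and showed that in $\mathbb R^d$ the sample size is $N_1/\lambda$ up to logarithms. Theorem 1(a) is a version of their lower bound. See Wang, Lu and Rinaldo (2019) for smooth densities.

The closest work is Balakrishnan et al. (2013). On an unknown manifold they obtain the sample size $\lambda^{-1}\epsilon^{-2}\min(\sigma,\epsilon\tau)^{-d}$, up to a logarithm. They allow noise in any direction, of amplitude $\theta\lesssim\epsilon\min(\sigma,\epsilon\tau)$. They also sketch an instance on which their algorithm needs about $\epsilon^{-d/2}$ points. They leave open the minimax rates and the rates under tubular noise, which are the questions addressed here. Later results on level sets, densities and measures on unknown manifolds (Jiang, 2017; Berenfeld and Hoffmann, 2021; Divol, 2022) assume a regular density and little or no noise.

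We use several known devices. Fitting a pilot on part of the data and then working in slabs normal to it is due, in this setting, to Genovese et al. (2012). Aligning local weights with the fitted tangent plane appears in Puchkin and Spokoiny (2022) and Aizenbud and Sober (2021). Pairwise estimation of a squared derivative goes back at least to Bickel and Ritov (1988). The main new ingredient is a volume correction that is monotone in the data, which removes all conditions on $f$.

*Notation.* $B(x,r)$ is a closed ball, and $\Pi_x$ is the orthogonal projector onto the tangent space at $x$. For matrices, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ are the Frobenius, operator and nuclear norms. We fix a smooth even probability density $\varphi$ on $\mathbb R^d$ that is positive exactly on the open unit ball, and write $\varphi_h=h^{-d}\varphi(\cdot/h)$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $d$ and on the constant $\Lambda$ below.

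## 2 Model Assumptions

We assume $D>d$, $\epsilon\le1/2$ and $\sigma\le\sigma_0\tau$, where $\sigma_0$ is a small constant. Dividing lengths by $\tau$ multiplies densities by $\tau^d$, so from now on $\tau=1$.

### 2.1 Manifold Conditions

$M$ is a compact $C^2$ submanifold without boundary, of reach at least one. The following facts are standard consequences of Federer (1959, Theorem 4.18) and Niyogi, Smale and Weinberger (2008, Sections 5 and 6).

**Lemma 4.** *There is a constant $r_0>0$ such that the following hold for all $x,x'\in M$.*

1. *$|(I-\Pi_x)(x'-x)|\le|x-x'|^2/2$ and $\|\Pi_x-\Pi_{x'}\|\le2|x-x'|$.*
2. *If $|x-x'|\le1/2$, a path in $M$ of length at most $2|x-x'|$ joins $x$ to $x'$.*
3. *Let $P$ be an orthogonal projector with $\|P-\Pi_x\|\le r_0$. Then $M\cap B(x,r_0)$ lies in a graph $\{x+u+g(u):u\in\operatorname{range}P,\ |u|\le r_0\}\subset M$. Here $g$ takes values in $\ker P$, $g(0)=0$, $\|\nabla^2g\|\le C$ and $\|\nabla g(u)\|\le C(\|P-\Pi_x\|+|u|)$.*
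4. *$cr^d\le\operatorname{vol}(M\cap B(x,r))\le Cr^d$ for $r\le r_0$.*

In such a chart the volume element is $J=\det(I+\nabla g^T\nabla g)^{1/2}$. A normal vector has the form $a+w$, with $w\in\ker P$ and $a=-\nabla g^Tw$.

### 2.2 Distributional Assumptions

The density $f$ is taken with respect to volume on $M$. The law of $Z$ given $\xi=x$ is unknown and may vary with $x$. Let $\Sigma(x)=\mathbb E(ZZ^T\mid\xi=x)$. For a fixed $\Lambda\ge1$ and all $x,x'\in M$, we assume:

- **(N1)** $\Pi_xZ=0$ and $|Z|\le\theta$;
- **(N2)** $|\mathbb E(Z\mid\xi=x)|\le\Lambda\theta^2$;
- **(N3)** $\|\Sigma(x)-\Sigma(x')\|_1\le\Lambda\theta^2(|x-x'|+\theta)/\sigma$.

These conditions cover $Z=0$ and the two usual tubular models.

In the first model, $Z$ is uniform on the normal ball of radius $\theta$ (Genovese et al., 2012). Then $\Sigma(x)=s^2(I-\Pi_x)$ with $(D-d)s^2\le\theta^2$. Since $\Pi_x-\Pi_{x'}$ has rank at most $2(D-d)$, (N3) follows from Lemma 4.

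In the second, $Z$ has the conditional law induced by the uniform distribution on the tube (Balakrishnan et al., 2012). Its density relative to the first model is $1+O(\theta)$. This is why (N2) allows a bias of order $\theta^2$.

## 3 Minimax Lower Bound

We use a form of Le Cam's two-hypothesis argument.

**Lemma 5.** *Let $\pi_+,\pi_-$ be priors on the model, and let $P_\pm$ be the resulting laws of the data. Let $E_{-1},E_0,E_1\subset\mathbb R^D$ be disjoint sets, each of probability at least $p$ under every distribution in either prior. Suppose that each distribution in $\pi_\pm$ has a pair $A,A'$, separated at a level at least $\lambda$, such that almost surely*
$$Y\in E_{\pm1}\Rightarrow\xi\in A,\qquad Y\in E_0\cup E_{\mp1}\Rightarrow\xi\in A'.$$
*Then $2R_n\ge1-\mathrm{TV}(P_+,P_-)-3(1-p)^n$.*

**Proof.** Let $I_j=\{i:Y_i\in E_j\}$. Let $\Omega_\pm$ be the event that some member of the hierarchy contains $I_0\cup I_{\mp1}$ and misses $I_{\pm1}$. Under $\pi_\pm$, correctness implies $\Omega_\pm$. If no $I_j$ is empty, then $\Omega_+$ and $\Omega_-$ cannot both occur, since the two members would be neither nested nor disjoint. Hence $P_+(\Omega_+)+P_-(\Omega_-)\le1+3(1-p)^n+\mathrm{TV}(P_+,P_-)$. ∎

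### 3.1 A Geometric Construction

We work in $\mathbb R^{d+1}\subset\mathbb R^D$, with coordinates $(u,z)\in\mathbb R^d\times\mathbb R$. Fix a smooth closed convex hypersurface $M_0$ of reach at least two that contains the flat disk $\{|u|\le2,\ z=0\}$. For $g$ supported in $B(0,1)$, let $M_g$ be obtained by replacing the disk by the graph of $g$. Reach is stable under $C^2$-small deformations (Federer, 1959, Theorem 4.19), so $M_g$ has reach at least one if $\|g\|_{C^2}\le c$.

The density has three hills joined by two bridges. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and let $\chi_r(u)=\chi(|u|/\sigma-r)$. Put
$$o_i=40i\sigma e_1\ \ (i=-1,0,1),\qquad m_\pm=\pm20\sigma e_1,\qquad F(u)=2\sum_i\chi_{16}(u-o_i).$$
*Bridge $\pm$* is the ball $B(m_\pm,12\sigma)$.

We specify $f$ only on $B(0,70\sigma)\setminus\bigcup_iB(o_i,\sigma)$, where it will be $O(\lambda)$. On the three disks $B(o_i,\sigma)$ it takes the constant value that makes the total mass one, and elsewhere it vanishes. Since $\lambda\sigma^d\le c$, this constant exceeds $2\lambda$ and each disk has mass at least $1/6$. Let $E_i=B(o_i,\sigma)\times[-\sigma,\sigma]$.

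Under $\pi_\pm$, the function $g$ is supported in bridge $\pm$, and we take
$$A=B(o_{\pm1},\sigma),\qquad A'=B(o_0,\sigma)\cup[o_0,o_{\mp1}]\cup B(o_{\mp1},\sigma),\qquad S=\{|u-o_{\pm1}|=20\sigma\}.$$
Two observations will give separation.

- **(G1)** $S_\sigma$ misses bridge $\mp$, and $F=0$ within distance $\sigma$ of $S_\sigma$.
- **(G2)** $A_\sigma\cup A'_\sigma$ misses bridge $\pm$. Each of its points lies within $15\sigma$ of some $o_i$ or within $7\sigma$ of $m_\mp$.

For part (b), we cover bridge $\pm$ with random wrinkles of width about $\sqrt\epsilon$. They add area, so that density $(1-\epsilon)\lambda$ on the wrinkled bridge resembles density $\lambda$ on a flat one.

**Theorem 6.** *Let $\sqrt\epsilon\le c\sigma$. In each of the following cases there are priors that satisfy Lemma 5 with $p=1/6$.*

1. *If $C\epsilon\le\theta\le\sqrt\epsilon$, the priors have exactly centered noise, and for some distribution $\bar Q$,*
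$$1+\chi^2(P_\pm,\bar Q^n)\le\exp\{C(n\lambda/N_2)^2\}.$$
2. *If $C\sqrt\epsilon\le\theta\le1$, then $P_+=P_-$.*

**Proof.** See Section 6.1. ∎

### 3.2 Proof of the Lower Bound

By Lemma 5, it suffices to find priors with $p\ge c$ and $\mathrm{TV}(P_+,P_-)\le1/5$.

*(a)* Take $Z=0$, $g=0$ and $f=\lambda\{1-\epsilon+F+\epsilon\chi_7(u-m_\mp)\}$. Separation follows from (G1) and (G2). The two densities differ by at most $\epsilon\lambda$, and only on a set of volume $O(\sigma^d)$ where both are at least $\lambda/2$. The Kullback–Leibler divergence between $P_+$ and $P_-$ is therefore $O(n\lambda\sigma^d\epsilon^2)$. Apply Pinsker's inequality.

*(b)* If $\sqrt\epsilon>c\sigma$, then $N_2\le CN_1$ and (a) applies. Otherwise use part 1 of Theorem 6, the bound $\mathrm{TV}\le\sqrt{\chi^2}$ and the triangle inequality.

*(c)* If $\theta<6\sigma$, then $C\sqrt\epsilon\le\theta<6\sigma$ and part 2 of Theorem 6 applies.

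Now let $\theta\ge6\sigma$. Give $Y=(u,z)$ independent coordinates, with $u_1$ and $z$ uniform on $[-6\sigma,-2\sigma]\cup[2\sigma,6\sigma]$ and the others uniform on $[-2\sigma,2\sigma]$. This law arises from $M_0$ with noise $z$ times the unit normal. The two cubes of side $2\sigma$ centered at $\pm4\sigma e_1$ are separated by $S=M_0\cap\{u_1=0\}$, at a level $c\sigma^{-d}\ge\lambda$.

The law is unchanged when $u_1$ and $z$ are exchanged. So it also arises from the reflected manifold, whose two clusters are determined by the sign of $z$. Apply Lemma 5 to the cubes of side $2\sigma$ centered at $(u_1,z)=(4\sigma,-4\sigma)$, $(4\sigma,4\sigma)$ and $(-4\sigma,4\sigma)$. ∎

## 4 Upper Bound

**Outline of proof.** The problem reduces to deciding whether $f$ is above or below a given level near a given point.

- **Step 1.** We split the data into anchors, a pilot sample and several batches.
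- **Step 2.** Around each anchor we lay out disjoint slabs and estimate a tangent plane in each.
- **Step 3.** We measure the mass in the slabs, using close pairs of points to correct for the unknown area of $M$.
- **Step 4.** We link nearby anchors that pass the test.

### Step 1: Data Splitting

Let $c_0$ be a small constant and assume $\theta\le c_0^2\theta_*$. Put
$$h=c_0\theta_*,\qquad b=h\,(\sigma/h)^{d/(2d+4)},\qquad \eta=\max(b,c_0\sqrt\epsilon),\qquad \kappa=C_5(\eta^2+\theta^2/h^2),$$
where $C_5$ is fixed in Step 3. Then
$$\theta\le c_0h,\qquad h\le b\le\eta\le\sqrt{c_0},\qquad b^2\le h\sigma\le c_0\sigma^2. \tag{1}$$
The constants in Steps 2 and 3 do not depend on $c_0$, which is chosen after them. In particular $\kappa\le1/4$.

Let $L=\lceil\log(Cn^3/\delta)\rceil$. By drawing Poisson sample sizes, extract from the data the following independent Poisson processes: the *anchors* and the *pilot sample*, each of mean size $n/8$, and $L$ *batches* of mean size $n/(8L)$. The data run out with probability at most $e^{-cn}$. We call $\xi$ the latent point of $Y$.

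No pair is separated at a level above $C\sigma^{-d}$, so we may assume $\lambda\le C\sigma^{-d}$. We use the levels $\nu=\lambda(1+\epsilon/4)^j\le C\sigma^{-d}$, $j\ge0$. There are $O(n)$ of them, because $n\lambda\ge N_1$. At level $\nu$, write $N=n\nu/(8L)$.

For any prescribed $K$, a large enough constant in Theorem 2 gives
$$N\sigma^d\epsilon^2\ge K,\qquad Nb^d\ge K\Big(1+\frac{\theta^2}{b^2\eta^2}\Big),\qquad N\epsilon(\sigma h)^{d/2}\ge K\kappa. \tag{2}$$
Indeed, if $\epsilon\ge\sigma^2$, then $h\asymp b\asymp\sigma$ and $\eta\asymp\sqrt\epsilon$, with constants depending on $c_0$, and all three follow from $N\gtrsim N_1$. If $\epsilon<\sigma^2$, then $h\asymp\sqrt\epsilon$, $\eta=b$ and $b^{d+2}=h^2(\sigma h)^{d/2}$. In that case (2) follows from
$$b^{-d}\asymp N_3,\qquad \theta^2b^{-d-4}\le\theta^2h^{-4}(\sigma h)^{-d/2}\asymp N_2 .$$

**Lemma 7.** *With probability at least $1-Cne^{-L}$, every $x\in M$ such that $f\ge\lambda$ on $M\cap B(x,b)$ lies within $2b$ of the latent point of an anchor.*

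**Proof.** Take a maximal $b$-separated set of such points. The balls of radius $b/3$ around them are disjoint and have mass at least $c\lambda b^d$, so there are $O(n)$ of them. Each is empty with probability at most $e^{-cKL}$. ∎

From now on we condition on the anchors and their latent points, and assume this event.

### Step 2: Pilot Planes and Slabs

Fix a level $\nu$ and an anchor $y$ with latent point $x$. Call $(y,\nu)$ *high* if $f\ge\nu$ on $M\cap B(x,\sigma/2)$, and *low* if $f\le(1-\epsilon/2)\nu$ there. We construct a test that accepts high pairs and rejects low ones. It stops at its first decision.

**Step 2a. Centers.** Let $y_1,\dots,y_k$ be a maximal $20b$-separated set of anchors in $B(y,\sigma/4)$. *Reject if $k<c_3(\sigma/b)^d$.*

In the high case, Lemma 7 shows that the balls $B(y_j,23b)$ cover $M\cap B(x,\sigma/8)$. By part 4 of Lemma 4, a high pair is not rejected if $c_3$ is small.

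**Step 2b. Counts.** Let $m=LNb^d$, and let $\mathcal Y_j$ be the part of the pilot sample in $B(y_j,2b)$. *Accept if $|\mathcal Y_j|>C_3m$ for some $j$.*

In the low case $\mathbb E|\mathcal Y_j|=O(m)$, and $m\ge KL$. For large $C_3$, a low pair is therefore accepted with probability at most $ke^{-L}$.

**Step 2c. Planes.** For an orthogonal projector $P$ of rank $d$, put $\omega_P(Y)=(1-|P(Y-y_j)|/b)_+$ and
$$\Gamma(P)=\frac1{m^2b^2}\sum_{Y,Y'\in\mathcal Y_j}\omega_P(Y)\,\omega_P(Y')\,(Y-Y')(Y-Y')^T .$$
Call $P$ *admissible* if $P\Gamma(P)P\succeq c_4P$ and $\|(I-P)\Gamma(P)P\|\le C_4\eta$. *Reject if some $j$ has no admissible projector.* Otherwise choose an admissible $P_j$ for each $j$.

**Lemma 8.** *Let $\Pi$ be the tangent projector at the latent point $x_j$ of $y_j$. For suitable $c_4$ and $C_4$, outside an event of probability $Ce^{-L}$, the bound $|\mathcal Y_j|\le C_3m$ implies the following.*

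1. *Every admissible $P$ satisfies $\|P-\Pi\|\le C\eta$.*
2. *In the high case, $\Pi$ is admissible.*

**Proof.** Use the chart of Lemma 4 with projector $\Pi$. A point of $\mathcal Y_j$ has $\xi=x_j+u+g(u)$ and $Z=a+w$, where $|g(u)|\le Cb^2$ and $|a|\le Cb\theta$. Also $\Pi(Y-y_j)=u+a$.

Let $\mathcal I$ be the set of pilot points with $|\xi-x_j|\le3b/2$. It is determined by the latent points. It is contained in $\mathcal Y_j$, and it contains every point of $\mathcal Y_j$ with $\omega_\Pi>0$. Thus
$$(I-\Pi)\Gamma(\Pi)\Pi=\frac1{m^2b^2}\sum_{\mathcal I\times\mathcal I}\omega_\Pi\,\omega_\Pi'\,(g-g'+w-w')(u-u'+a-a')^T .$$
Deleting $g-g'$ changes this matrix by $O(b)$. Deleting $a$ and $a'$, in the weights as well, then changes it by $O(\theta^2/b)$. By (N2), so does centering each $w$.

Given the latent points, what remains is a sum of $O(m)$ independent centered matrices, each of Frobenius norm $O(\theta/(mb))$. The expected norm of the sum is $O(\theta/(b\sqrt m))$. By the bounded differences inequality, its norm is $O((\theta/b)\sqrt{L/m})$ with probability $1-e^{-L}$. By (2) this is $O(\eta)$, so for a suitable $C_4$,
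$$\|(I-\Pi)\Gamma(\Pi)\Pi\|\le C_4\eta. \tag{3}$$

*1.* Let $\Delta=\|P-\Pi\|=\|(I-\Pi)P\|$. On $\mathcal Y_j$ we have $|\omega_P-\omega_\Pi|\le2\Delta$ and $|(I-\Pi)(Y-Y')|\le C(\theta+b^2)$. Comparing with (3) gives
$$\|(I-\Pi)\Gamma(P)P\|\le C_4\eta+C\Delta(\theta/b+b).$$
On the other hand,
$$(I-\Pi)\Gamma(P)P=(I-\Pi)P\cdot P\Gamma(P)P+(I-\Pi)(I-P)\Gamma(P)P$$
has norm at least $c_4\Delta-C_4\eta$. Since $\theta/b+b\le2\sqrt{c_0}$, we get $\Delta\le C\eta$.

*2.* Let $e_1,\dots,e_d$ be an orthonormal tangent basis, and let $e_0=0$. With probability $1-Ce^{-cm}$, each set $\{|u-be_l/4|\le b/(32\sqrt d)\}$ contains at least $cm$ latent pilot points. A unit tangent vector $v$ has $|\langle v,e_l\rangle|\ge d^{-1/2}$ for some $l$. Pairs taken from the sets $l$ and $0$ have weights at least $1/2$ and satisfy $|\langle v,Y-Y'\rangle|\ge b/(8\sqrt d)$. Hence $\langle v,\Gamma(\Pi)v\rangle\ge c_4$. Together with (3), this makes $\Pi$ admissible. ∎

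### Step 3: A Monotone Local Statistic

For $Y\in B(y_j,5b)$, write $t=P_j(Y-y_j)\in\mathbb R^d$ and $z=(I-P_j)(Y-y_j)$. Let $\psi=\varphi(\cdot/b)$, so that $\int\psi=b^d$, and let $\ell=\psi*\varphi_{2h}$. Define
$$\Phi(Y,Y')=\int\psi(v)\Big[\kappa\,\varphi_{2h}(t-v)\varphi_{2h}(t'-v)+\tfrac14|z-z'|^2\,\nabla\varphi_h(t-v)\cdot\nabla\varphi_h(t'-v)\Big]dv .$$
For each batch, summing over its points in $B(y_j,5b)$, put
$$T_j=\frac{1-2\kappa}N\sum_Y\ell(t)+\frac1{N^2}\sum_{Y\ne Y'}\Phi(Y,Y'),\qquad T=\frac1{kb^d}\sum_{j=1}^kT_j .$$
*Accept if $T\ge(1-\kappa)(1-\epsilon/4)$ in a majority of the batches, and reject otherwise.*

Projection onto a plane inflates the density by about $1+\frac12|\nabla g|^2$, and the excess can be much larger than $\epsilon$. The second term of $\Phi$ removes this excess. The first term makes $\Phi$ nonnegative.

Assume the conclusions of Lemma 8. Near $y_j$, the manifold is a graph $\{y_j+u+g(u):|u|\le10b\}$ with $\|\nabla g\|\le C\eta$ and $|g|\le b$. An observation has
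$$t=u+a,\qquad z=g(u)+w,\qquad a=-\nabla g(u)^Tw .$$
Only the slab $|t|\le3b$ contributes to $T_j$, and every observation from this graph that falls in the slab lies in $B(y_j,5b)$.

If both gradients in $\Phi$ are nonzero, then $|z-z'|\le C(\eta h+\theta)$, and both factors $\varphi_{2h}$ are at least $ch^{-d}$. So for large $C_5$,
$$0\le\Phi(Y,Y')\le C\kappa h^{-d}\,\mathbf 1\{|t-t'|\le4h\}. \tag{4}$$

Let $\mu$ be the measure of $Y$ obtained when $\xi$ follows the volume measure of the graph:
$$\int H\,d\mu=\int\mathbb E_u\big[H(u+a,\,g(u)+w)\big]J(u)\,du .$$

**Lemma 9.** $\displaystyle(1-2\kappa)\int\ell\,d\mu+\iint\Phi\,d\mu\,d\mu=b^d\,\{1-\kappa+O(c_0\epsilon)\}$.

**Proof.** See Section 6.2. ∎

**Lemma 10.** *The test rejects a high pair, or accepts a low pair, with probability at most $Cke^{-L}$.*

**Proof.** Step 2 has been dealt with, so condition on the pilot sample. The latent points of a batch have intensity $Nf/\nu$, and only those in $B(x,\sigma/2)$ affect $T$. Let $T^{(s)}$ be the statistic computed from latent intensity $sN$, with the same noise law.

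By (4), adding points cannot decrease $T$. By Poisson superposition, $T$ is therefore stochastically larger than $T^{(1)}$ in the high case. It is stochastically smaller than $T^{(1-\epsilon/2)}$ in the low case.

The two parts of $\mathbb ET^{(s)}$ are nonnegative and scale as $s$ and $s^2$. Hence $\mathbb ET^{(s)}\le s\,\mathbb ET^{(1)}$ for $s\le1$. By Lemma 9, both means lie on the correct side of the threshold, at distance at least $\epsilon/8$.

For a Poisson process of intensity $N\mu$ and a symmetric kernel $\Phi$ (Last and Penrose, 2017, Chapter 12),
$$\operatorname{Var}\sum_{Y\ne Y'}\Phi=4N^3\int\Big(\int\Phi\,d\mu\Big)^2d\mu+2N^2\iint\Phi^2\,d\mu\,d\mu .$$
The $T_j$ are independent, $\ell\le C$, and $\mu\{|t-v|\le r\}\le Cr^d$ for $r\ge h$. Using (4), $kb^d\ge c_3\sigma^d$ and (2), we obtain for $s\le1$
$$\operatorname{Var}T^{(s)}\le\frac C{N\sigma^d}+\frac{C\kappa^2}{N^2\sigma^dh^d}\le\frac{C\epsilon^2}K .$$
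For large $K$, Chebyshev's inequality shows that each batch errs with probability at most $e^{-4}$. The majority then errs with probability at most $2^Le^{-2L}\le e^{-L}$. ∎

### Step 4: Final Estimator

Let $\hat f(y)$ be the largest level accepted at the anchor $y$, or zero if there is none. At level $\nu$, form the graph on the anchors with $\hat f\ge\nu$, joining two anchors when they are within $\sigma/8$. Attach each of the $n$ observations to its nearest anchor. The hierarchy consists of the index sets attached to the components of these graphs.

**Proof of Theorem 2.** There are $O(n^2)$ tests, each with $k\le n$. So with probability at least $1-Cn^3e^{-L}\ge1-\delta$, the data do not run out, the event of Lemma 7 holds, and no test errs.

Let $A,A'$ be separated at a level $\lambda'\ge\lambda$, and let $\nu$ be the largest grid level not exceeding $\lambda'$. Then $(1-\epsilon)\lambda'\le(1-\epsilon/2)\nu$. An anchor whose latent point is within $\sigma/2$ of $A\cup A'$ has $\hat f\ge\nu$. An anchor whose latent point is within $\sigma/2$ of $S$ is low at all levels from $\nu$ upward, so it has $\hat f<\nu$.

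Consider the anchors whose latent points are at distance less than $4b$ from $A$. By Lemma 7, every observation with $\xi_i\in A$ is attached to one of them. The open balls of radius $4b$ around their latent points all meet the connected set $A$, and they cover it. Since $8b+2\theta\le\sigma/8$, these anchors lie in one component at level $\nu$. The same holds for $A'$.

Suppose that the two components coincide. By part 2 of Lemma 4, some path in $M$ from $A$ to $A'$ stays within $\sigma/3$ of latent points of anchors with $\hat f\ge\nu$. This path meets $S$, which is a contradiction. ∎

## 5 Conclusion and Open Questions

We have found the largest order of tubular noise under which the cluster tree can be recovered, and the minimax sample size at that noise level in every dimension. Several questions remain.

1. For $d\ge7$ and $\theta<(\sigma\tau)^{1/2}\epsilon^{3/4}$, the term $N_3$ may dominate, and we have no matching lower bound. The bounds also differ by a logarithm throughout.
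2. The obstruction at $\theta\asymp\tau\sqrt\epsilon$ uses the bias allowed by (N2). All our other lower bounds use exactly centered noise. If the noise law is known, larger noise may be tolerable.
3. Condition (N3) is used only in Lemma 9, and only when $\beta>1$. We do not know the rate without it in that range.
4. The estimator takes $d$, $\tau$, $\sigma$, $\epsilon$, $\lambda$ and $\theta$ as inputs. Step 2c searches over projectors, and we have not bounded the cost of that search.

## 6 Appendix

### 6.1 Proof of Theorem 6

**Part 1.** *The wrinkles.* Take a unit-rate Poisson process on $\mathbb R^d$ and delete every point that has another within distance two (Matérn, 1960). Summing over the remaining points $X$ with independent random signs, put
$$W(u)=c_1h^2\sum_X\pm\,\varphi(u/h-X).$$
This field is stationary and symmetric in law. It satisfies $|\nabla^iW|\le Cc_1h^{2-i}$ for $i\le2$, and $\mathbb E|\nabla W|^2\ge cc_1^2h^2$. Its restrictions to sets more than $6h$ apart are independent.

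For a bridge with center $m$, let $\zeta=\chi_{10}(\cdot-m)$ and $g=\zeta W$. Fix $c_1$ so that $M_g$ has reach at least one whenever $h\le\sigma$. Then take $h=C_1\sqrt\epsilon$, with $C_1$ so large that
$$\mathbb E\sqrt{1+|\nabla W|^2}\ge1+2\epsilon\ge(1-\epsilon)^{-1}. \tag{5}$$
Let $\vartheta=c_2\theta$ with $c_2$ small. The hypotheses give $\vartheta\le h\le\sigma$ and $|W|\le\vartheta/20$. Put $f_0=\lambda(1-\epsilon+F)$. Off the bridges, we use the density $f_0$ and noise that is uniform on the normal segment $[-\vartheta,\vartheta]$.

*The wrinkled bridge.* Here the manifold is $M_g$ and the density is $f_0$. Given $\xi=(u,g(u))$, draw $z\in[-\vartheta,\vartheta]$ from the density
$$\varrho(z\mid g)=\frac1{2\vartheta}\Big[1+\frac{3gz}{\vartheta^2}+\frac{15g^2}{4\vartheta^2}\Big(\frac{3z^2}{\vartheta^2}-1\Big)\Big].$$
The bracket is at least $4/5$. The mean of $z$ is $g$ and its variance is $\vartheta^2/3$. Set $Z=(z-g)(-\nabla g,1)$. This noise is perpendicular and centered, $|Z|\le\theta$, and its covariance is $C\vartheta^2$-Lipschitz.

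We observe $Y=(t,z)$ with $t=\Psi_z(u)=u-(z-g)\nabla g$. The map $\Psi_z$ is a diffeomorphism of the bridge. It moves points by $O(\vartheta h)$, and $\nabla\Psi_z=I+O(\vartheta+h^2)$. So $Y$ has density
$$q_g(t,z)=\frac{f_0J\varrho}{\det\nabla\Psi_z}\big(\Psi_z^{-1}(t)\big)=\frac{f_0(t)}{2\vartheta}\{1+O(\gamma)\},\qquad\gamma=\frac{h^2}\vartheta. \tag{6}$$
Moreover,
$$q_g(t,z)\ge\frac1{4\vartheta}\min_{B(t,\sigma)}f_0. \tag{7}$$

*The flat bridge.* Let $\bar q=\mathbb Eq_g$ and $\bar f(t)=\int\bar q(t,z)\,dz$. On the flat manifold, use the density $\bar f$ and vertical noise with density $\bar q(t,\cdot)/\bar f(t)$. This noise is centered, by the symmetry $(g,z)\mapsto(-g,-z)$.

To check (N3), let $(W_0,W_1)=(W(0),\nabla W(0))$. For each $u$, stationarity shows that $(g(u),\nabla g(u))$ has the law of
$$\big(g_0(u),g_1(u)\big)=\big(\zeta W_0,\ \zeta W_1+W_0\nabla\zeta\big).$$
By Fubini's theorem, $\bar q$ is the mean density of the image of the measure
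$$f_0(u)\sqrt{1+|g_1|^2}\;\varrho(z\mid g_0)\,du\,dz\qquad\text{under}\qquad(u,z)\mapsto\big(u-(z-g_0)g_1,\ z\big). \tag{8}$$
Here $|\nabla^ig_0|\le C\vartheta\sigma^{-i}$ and $|\nabla^ig_1|\le Ch\sigma^{-i}$ for $i\le2$. The change of variables formula gives $|\nabla_t\bar q|\le C\lambda/(\vartheta\sigma)$. By (7), $\bar f\ge\lambda/4$, so the noise variance is $C\vartheta^2/\sigma$-Lipschitz. Near the edge of a bridge, both noise laws equal the uniform one. Hence (N3) holds on the whole manifold if $c_2$ is small.

Within $7\sigma$ of the center of the bridge, only points near which $\zeta=1$ contribute. There the map in (8) is a translation in $u$, and (5) gives $\bar f\ge\lambda$. Within $15\sigma$ of some $o_i$, (7) gives $\bar f\ge\lambda$.

*The priors.* Under $\pi_\pm$, bridge $\pm$ is wrinkled at random and bridge $\mp$ is flat. Separation follows from (G1), (G2) and the last paragraph. Let $Q_g$ be the law of one observation. Its mean $\bar Q$ is the same under both priors.

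We use the second moment method (Ingster and Suslina, 2003). Let $g'$ be an independent copy of $g$, and let $H=dQ_{g'}/d\bar Q-1$. Then
$$1+\chi^2(P_\pm,\bar Q^n)=\mathbb E(1+X)^n\le\mathbb Ee^{nX},\qquad X=\int H\,d(Q_g-\bar Q).$$
By (6) and (7), $H=O(\gamma)$ over the wrinkled bridge. Over the three disks, $H$ equals a constant $H_0=O(\gamma)$. The measure $Q_g-\bar Q$ has total mass zero and vanishes elsewhere. Hence $X=\int(H-H_0)(q_g-\bar q)$, where the integral is over the wrinkled bridge.

Cut the bridge along $O((\sigma/h)^d)$ cubes of side $h$. Given $g'$, their contributions to $X$ are centered and are $O(\lambda h^d\gamma^2)$. They fall into $O(1)$ classes of mutually independent terms. Hölder's inequality and Hoeffding's lemma give
$$\mathbb Ee^{nX}\le\exp\{Cn^2\lambda^2\sigma^dh^d\gamma^4\}\le\exp\{C(n\lambda/N_2)^2\}.$$

**Part 2.** On each bridge let $g=c_1h^2\zeta\cos(u_1/h)$, with $c_1$ small and $h=4\sqrt\epsilon/c_1\le\min(\sigma,\theta)$. Under both hypotheses, $Y=(t,\frac34g(t))$, where $t$ has density
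$$f_*=\lambda\Big\{\tfrac12+F+\tfrac12\chi_7(\cdot-m_+)+\tfrac12\chi_7(\cdot-m_-)\Big\}.$$
Thus $P_+=P_-$. Under $\pi_\pm$, the manifold is the graph of $g$ over bridge $\pm$ and is flat over bridge $\mp$, and $\xi$ is the projection of $Y$ onto it. Then $|Z|\le h^2\le\theta^2$, which implies (N1)–(N3). By (G2), $f=f_*\ge\lambda$ on $A_\sigma\cup A'_\sigma$.

On bridge $\pm$, the normal at $(u,g(u))$ meets the graph of $\frac34g$ at $t=u-s\nabla g(u)$, where $s=\frac34g(t)-g(u)$. Since $|\nabla^ig|\le Ch^{2-i}$, implicit differentiation gives
$$s=-g/4+O(h^4),\qquad\nabla s=-\nabla g/4+O(h^3).$$
Therefore
$$\frac{f(u)}{f_*(t)}=\frac{\det\nabla t}{J}=1-\tfrac14|\nabla g|^2+\tfrac14g\,\Delta g+O(h^4).$$
Within $9\sigma$ of $m_\pm$, the right side equals $1-c_1^2h^2/4+O(h^4)\le1-\epsilon$. On that part of $S_\sigma$ we have $f_*(t)\le\lambda$, by (G1). On the rest of $S_\sigma$, the ratio is $1+O(h^2)$ and $f_*(t)=\lambda/2$. Since $h$ and $\epsilon$ are small here, $f\le(1-\epsilon)\lambda$ on $S_\sigma$. ∎

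### 6.2 Proof of Lemma 9

For $|v|\le b$, define
$$p(v)=\int\varphi_{2h}(t-v)\,d\mu,\qquad U(v)=\int\nabla\varphi_h(t-v)\,d\mu,$$
$$V(v)=\int|z-g(v)|^2\,\nabla\varphi_h(t-v)\,d\mu,\qquad G(v)=\int(z-g(v))\,\nabla\varphi_h(t-v)^T\,d\mu .$$
Expanding $|z-z'|^2$ shows that the quantity in the lemma equals
$$\int\psi\,\Big[p-\kappa+\kappa(p-1)^2+\tfrac12U\cdot V-\tfrac12|G|^2\Big]dv. \tag{9}$$

We have $|w|\le\theta\le h$, $|a|\le C\eta\theta$, $|\mathbb E_uw|\le C\theta^2$ and $|\mathbb E_ua|\le C\eta\theta^2$. If $|\nabla^iH|\le Cr^{-i}$ for $i=1,2$, with $r\le\eta$, then Taylor's formula gives
$$\mathbb E_uH(u+a)=H(u)+O(\eta^2\theta^2/r^2). \tag{10}$$
Since $J=1+O(\eta^2)$, it follows that $p=1+O(\eta^2)$.

*Case $\epsilon\ge\sigma^2$.* By (10) and $\int\nabla\varphi_h=0$, we have $U=O(\eta^2/h)$. Since $z-g(v)=O(h)$, we have $V=O(h)$. In $G$, the term $g(u)-g(v)$ contributes $O(\eta)$, and the term $w$ contributes $O(\theta^2/h+\eta\theta^2/h^2)=O(\eta)$. So the bracket in (9) is $1-\kappa+O(\eta^2)$. By (1), $\eta^2\le c_0\epsilon$.

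*Case $\epsilon<\sigma^2$.* Now $\eta=b$, $b^2\le h$ and $h^2=c_0^2\epsilon$. It suffices to evaluate (9) with error $O(h^2b^d)$. First, $(p-1)^2=O(h^2)$. Next, $J=1+\frac12|\nabla g|^2+O(b^4)$, so (10) with $H=\ell$ gives
$$\int\psi p=\int\ell\,d\mu=b^d+\tfrac12\int\ell\,|\nabla g|^2+O(h^2b^d). \tag{11}$$

By (N3) and $b\le\sigma$, the matrix $\mathbb E_uww^T$ oscillates by $O(h^3/b)$ in nuclear norm on $B(v,2h)$. On that ball, $\nabla g$ is $O(b)$ and oscillates by $O(h)$. Since $a=-\nabla g^Tw$, we get the following oscillations on $B(v,2h)$.

| Function of $u$ | $J$ | $J\,\mathbb E_uw^Tw$ | $J\,\mathbb E_uwa^T$ | $J\,\mathbb E_uaa^T$ |
|---|---|---|---|---|
| Oscillation | $O(bh)$ | $O(h^3/b)$ | $O(h^3)$ | $O(bh^3)$ |

For $i\ge1$, the kernel $\nabla^i\varphi_h$ has integral zero. So a function with oscillation $\omega$ integrates against $\nabla^i\varphi_h(\cdot-v)$ to $O(\omega h^{-i})$.

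*The term $U\cdot V$.* Expand $\nabla\varphi_h(u+a-v)$ to second order in $a$. The three terms and the remainder give
$$U=O\Big(\frac{bh}h+\frac{b\theta^2}{h^2}+\frac{bh^3}{h^3}+\frac{b^3\theta^3}{h^4}\Big)=O(b).$$
In $V$, replacing $|z-g(v)|^2$ by $|w|^2$ costs $O(bh)$, and so does deleting $a$. What remains is $O(h^2/b)$, by the table. Hence
$$U\cdot V=O(b^2h+h^2)=O(h^2). \tag{12}$$

*The term $G$.* Put $\bar g=\varphi_h*g$ and $r(v)=\int\mathbb E_u[w\,\varphi_h(u+a-v)]\,J\,du$. By (10) and integration by parts, the term $g(u)-g(v)$ contributes $-\nabla\bar g+O(b^3)$ to $G$. The term $w$ contributes exactly $-\nabla r$. Expanding to first order in $a$ gives, for $i=0,1$,
$$|\nabla^ir|\le Ch^{-i}\Big(\theta^2+\frac{h^3}h+\frac{b^2\theta^3}{h^2}\Big)\le Ch^{2-i}.$$
Thus $|G|^2=|\nabla\bar g|^2+2\langle\nabla\bar g,\nabla r\rangle+O(h^2)$. Since $\operatorname{div}(\psi\nabla\bar g)=O(1)$, integration by parts gives $\int\psi\,\langle\nabla\bar g,\nabla r\rangle=O(h^2b^d)$.

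The difference $\varphi_h*|\nabla g|^2-|\nabla\bar g|^2$ is a variance of $\nabla g$ over a ball of radius $h$, so it is $O(h^2)$. Because $\varphi$ is even, $\psi*\varphi_h-\ell=O(h^2/b^2)$. As $|\nabla g|^2=O(b^2)$, we conclude that
$$\int\psi\,|G|^2=\int\ell\,|\nabla g|^2+O(h^2b^d). \tag{13}$$

Insert (11)–(13) into (9). The integrals of $|\nabla g|^2$ cancel, leaving $b^d\{1-\kappa+O(h^2)\}$. ∎

## References

Y. Aizenbud and B. Sober. Non-parametric estimation of manifolds from noisy data. arXiv:2105.04754, 2021.

S. Balakrishnan, S. Narayanan, A. Rinaldo, A. Singh and L. Wasserman. Cluster trees on manifolds. In *Advances in Neural Information Processing Systems*, 2013.

S. Balakrishnan, A. Rinaldo, D. Sheehy, A. Singh and L. Wasserman. Minimax rates for homology inference. In *AISTATS*, 2012.

C. Berenfeld and M. Hoffmann. Density estimation on an unknown submanifold. *Electronic Journal of Statistics*, 15, 2021.

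P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 1988.

K. Chaudhuri and S. Dasgupta. Rates of convergence for the cluster tree. In *Advances in Neural Information Processing Systems*, 2010.

V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probability Theory and Related Fields*, 183, 2022.

H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93, 1959.

C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Minimax manifold estimation. *Journal of Machine Learning Research*, 13, 2012.

J. Hartigan. Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association*, 76, 1981.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

H. Jiang. Density level set estimation on manifolds with DBSCAN. In *ICML*, 2017.

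G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

B. Matérn. *Spatial Variation*. Meddelanden från Statens Skogsforskningsinstitut, 49(5), 1960.

P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete and Computational Geometry*, 39, 2008.

N. Puchkin and V. Spokoiny. Structure-adaptive manifold estimation. *Journal of Machine Learning Research*, 23, 2022.

D. Wang, X. Lu and A. Rinaldo. DBSCAN: optimal rates for density-based cluster estimation. *Journal of Machine Learning Research*, 20, 2019.
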